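\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}

\title{Can Class-Prior Estimation Be Analyzed\\ Without Locating the Threshold?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In single-positive multi-label learning, the prior of a class can be estimated by a ratio of two empirical tail probabilities, evaluated at a threshold that minimizes an upper confidence bound. Liu, Xu, Wang and Geng, following Garg et al., bound the error of this estimator by first locating the random threshold and then applying a perturbation bound for ratios there. We show that both stages can be dropped. On the usual Dvoretzky--Kiefer--Wolfowitz event, the minimum value of the criterion controls the error in both directions, and the theorem follows from one chain of inequalities. The proof gives smaller constants and needs no condition on the sample size. A separate refinement makes the constants independent of the factor by which the confidence bound is inflated.
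\end{abstract}

\section{Introduction}

In single-positive multi-label learning (SPMLL), an instance may belong to several classes, but the learner is told only one of them \cite{cole}. Counting annotations therefore underestimates the frequency of a class. Liu, Xu, Wang and Geng \cite{liu} recover these class-priors from the scores of a classifier and use them for training, in a framework called \textsc{Crisp}. Their main guarantee \cite[Theorem~4.1]{liu}, which is the subject of this paper, is a two-sided finite-sample bound on the estimated prior.

The estimate is a ratio whose denominator is the fraction of labeled positives above a data-dependent threshold. The apparent obstacle is that this denominator may be very small. The existing proofs \cite{garg,liu} deal with it directly. They establish a perturbation bound for ratios, construct an auxiliary threshold, and show that the selected threshold does not exceed it. They then return to the perturbation bound with the resulting lower bound on the denominator.

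Our observation is that this lower bound is never needed. The estimate can fall below its target by at most one confidence width, while the criterion adds $1+\tau$ widths to it. The unknown width can be eliminated between these two facts, which leaves an inequality between the error and the minimum of the criterion. This gives two results.
\begin{itemize}
\item A short proof of \cite[Theorem~4.1]{liu}, for the same estimator, with smaller constants and without the sample-size hypothesis. Its only outside ingredient is the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, which is also the starting point of the earlier proofs.
\item A version with an absolute constant, valid for every $\tau\in[0,1]$. The first proof does not depend on this supplement.
\end{itemize}

\section{Related Work}

For a single label, the problem is one of mixture proportion estimation. Blanchard, Lee and Scott \cite{bls} identify the largest proportion of one distribution in another with an infimum of probability ratios and estimate it consistently. Scott \cite{scott} obtains a rate. When one component is known, confidence bounds for the proportion are derived from uniform bands by Genovese and Wasserman \cite{gw} and by Meinshausen and Rice \cite{mr}. These estimators retain the confidence correction, so one side of their error is controlled by construction. The estimator studied here discards the correction once the threshold is chosen. Nakajima and Sugiyama \cite{ns} also use an uncorrected ratio, but exclude small denominators in its definition.

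The closest work is that of Garg et al.\ \cite{garg}, who introduced the estimator as Best Bin Estimation. Their Theorem~1 and Corollary~1 are the positive-unlabeled form of the guarantee, and \cite[Appendix~A.1]{liu} follows their two-stage argument. We know of no simpler earlier proof. We keep their DKW event. The inequalities \eqref{eq:linear} below also occur in their argument in ratio form, as does the use of the slack $\tau$, and there they serve to locate the threshold. Comparing a penalized criterion at its minimizer and at a fixed competitor is standard in model selection \cite{bbm}. What we add is the elimination of the width in \eqref{eq:chain} and the unconditional change of denominator in \eqref{eq:swap}.

The DKW inequality is due to \cite{dkw}, with the sharp constant due to Massart \cite{massart}; Reeve \cite{reeve} gives a short proof. Our supplement uses the known fact that the band narrows in the tails \cite{bm,bv}, in a crude form that we prove in full.

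\section{Preliminaries}\label{sec:prelim}

Fix a label $j$ and omit it from the notation. Let $\pi=p(y=1)\in(0,1)$ be its prior and let $f:\mathcal X\to[0,1]$ be a score function. For $z\in[0,1]$, write $q(z)$, $q^p(z)$ and $q^n(z)$ for the probability of $\{f(\bm x)\ge z\}$ under $p(\bm x)$, $p(\bm x\mid y=1)$ and $p(\bm x\mid y=0)$ respectively. Write $\hat q(z)$ for the frequency of this event among all $n$ instances, and $\hat q^p(z)$ for its frequency among the $n_p$ labeled positives. All five functions equal $1$ at $z=0$.

The sampling model is the one under which \cite{liu} applies the DKW inequality. The score $f$ is fixed, the $n$ instances are i.i.d.\ from $p(\bm x)$, and, given $n_p$, the labeled positives are i.i.d.\ from $p(\bm x\mid y=1)$. The two samples may be dependent; in SPMLL the second is part of the first. If $n_p=0$, the estimator is undefined and nothing is asserted.

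As in \cite{liu}, let $z^\star$ minimize $q^n/q^p$ over the thresholds with $q^p>0$. Since $q=\pi q^p+(1-\pi)q^n$, it also minimizes $q/q^p$, with minimum value
\[
\pi^\star=\pi+(1-\pi)\frac{q^n(z^\star)}{q^p(z^\star)} .
\]
Thus $\pi\le\pi^\star\le q(0)/q^p(0)=1$, and
\begin{equation}\label{eq:pop}
q(z)-\pi^\star q^p(z)\ge0\quad\text{for all }z,\qquad\text{with equality at }z=z^\star .
\end{equation}

The DKW inequality \cite{dkw,massart} states that if $F_m$ is the empirical distribution function of $m$ i.i.d.\ real variables with an arbitrary distribution function $F$, then
\[
\Pr\Big(\sup_t|F_m(t)-F(t)|>r\Big)\le 2e^{-2mr^2}\qquad\text{for every }r>0 .
\]
Applied to $-f(\bm x)$, it covers the tail functions above.

\section{The Proposed Analysis}

\subsection{The Class-Prior Bound}

For $\delta\in(0,1)$ and $\tau\ge0$, put
\[
a=\sqrt{\frac{\log(4/\delta)}{2n}},\qquad b=\sqrt{\frac{\log(4/\delta)}{2n_p}},\qquad \eps=a+b,\qquad
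U(z)=\frac{\hat q(z)+(1+\tau)\eps}{\hat q^p(z)},
\]
with $U(z)=\infty$ if $\hat q^p(z)=0$. The estimator of \cite{garg,liu} is
\[
\hat\pi=\frac{\hat q(\hat z)}{\hat q^p(\hat z)},\qquad \hat z\in\arg\min_{z\in[0,1]}U(z).
\]
A minimizer exists because $U$ takes finitely many values, and $\hat q^p(\hat z)>0$ because $U(0)$ is finite. Ties may be broken arbitrarily.

\begin{theorem}\label{thm:main}
Let $0<\delta<1$ and $\tau>0$, and set $c_1=2+2/\tau$ and $c_2=3+\tau$. With probability at least $1-\delta$,
\[
-\frac{c_1\eps}{q^p(z^\star)}\le\hat\pi-\pi^\star\le\frac{c_2\eps}{q^p(z^\star)} ,
\]
and consequently
\[
\pi-\frac{c_1\eps}{q^p(z^\star)}\ \le\ \hat\pi\ \le\ \pi+(1-\pi)\frac{q^n(z^\star)}{q^p(z^\star)}+\frac{c_2\eps}{q^p(z^\star)} .
\]
\end{theorem}

The second display is the conclusion of \cite[Theorem~4.1]{liu}, where it is stated for a fixed $\tau\in(0,1)$ under the additional hypothesis $n_p\ge2\log(4/\delta)/q^p(z^\star)$. The first display also gives \cite[Theorem~1]{garg}.

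Appendix~\ref{app:main} contains the whole proof. Its idea is that an error of either sign raises the criterion. If $\hat\pi$ exceeds $\pi^\star$ by $e$, then $U(\hat z)\ge\pi^\star+e$. If $\hat\pi$ falls short by $e$, then the width $\eps/\hat q^p(\hat z)$ is at least $e$, so $U(\hat z)\ge\pi^\star+\tau e$. In both cases $U(\hat z)$ is at most $U(z^\star)$, which is close to $\pi^\star$.

\subsection{An Error Bound Uniform in $\tau$}

The constant $c_1$ grows like $1/\tau$, as does the one obtained in \cite{liu}, whose experiments use $\tau=0.01$. This growth can be removed.

\begin{theorem}\label{thm:uniform}
Let $0<\delta<1$ and $0\le\tau\le1$. With probability at least $1-\delta$,
\[
|\hat\pi-\pi^\star|\le\frac{59\,\eps}{q^p(z^\star)} .
\]
\end{theorem}

The proof, in Appendix~\ref{app:uniform}, runs the same argument with a band that is narrower in the tails. The narrower band supplies the slack that came from $\tau$, so the guarantee holds even when the confidence bound is not inflated.

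\section{Further Analysis}

Table~\ref{tab:compare} compares the proof of Theorem~\ref{thm:main} with that of \cite{liu}. The earlier proof uses a sample-size condition to ensure $\hat q^p(z^\star)\ge q^p(z^\star)/2$. That condition has $q^p(z^\star)^2$ in the denominator, so it is stronger than the one in the theorem's statement. Our argument needs neither condition, and it remains valid when $\hat q^p(z^\star)=0$.

\begin{table}[ht]
\centering
\caption{Ingredients and outcomes of the two proofs.}\label{tab:compare}
\begin{tabular}{lcc}
\toprule
 & \cite[Appendix A.1]{liu} & Appendix~\ref{app:main}\\
\midrule
DKW inequality & used & used\\
Perturbation bound for ratios & used & not needed\\
Auxiliary threshold and localization of $\hat z$ & used & not needed\\
Upper bound on $q(\hat z)/q^p(\hat z)$ & used & not needed\\
Sample-size condition & $n_p\ge2\log(4/\delta)/q^p(z^\star)^2$ & none\\
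Constant $c_1$ & $(4+2\tau)(5+2\tau)/\tau$ & $2+2/\tau$\\
Constant $c_2$ & $4+2\tau$ & $3+\tau$\\
\bottomrule
\end{tabular}
\end{table}

Both proofs rely on the sampling model of Section~\ref{sec:prelim}. Neither covers a score fitted to the same sample, or labeled positives that are unrepresentative of their class. The other theorem in the body of \cite{liu} concerns risk minimization with known priors and is independent of class-prior estimation. We comment on it in Appendix~\ref{app:risk}.

\section{Conclusion}

The error of the class-prior estimator can be read off from the minimum value of its selection criterion, without knowing where that minimum is attained. This shortens the proof of the guarantee of Liu et al.\ to a few lines, extends it to all sample sizes, and improves its constants.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

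\begin{proof}
Apply the DKW inequality to each sample, conditioning on $n_p$ for the second. With probability at least $1-\delta$, we have $|\hat q-q|\le a$ and $|\hat q^p-q^p|\le b$ everywhere. On this event, \eqref{eq:pop} and $0\le\pi^\star\le1$ give
\begin{equation}\label{eq:linear}
\hat q(\hat z)-\pi^\star\hat q^p(\hat z)\ge-\eps,
\qquad
\hat q(z^\star)-\pi^\star\hat q^p(z^\star)\le\eps .
\end{equation}
Let $d=\hat\pi-\pi^\star$ and $w=\eps/\hat q^p(\hat z)>0$. The first inequality says that $w\ge-d$. Using this, the minimality of $\hat z$ and the second inequality, in that order,
\begin{equation}\label{eq:chain}
\max\{d,-\tau d\}\ \le\ d+(1+\tau)w\ =\ U(\hat z)-\pi^\star\ \le\ U(z^\star)-\pi^\star\ \le\ \frac{(2+\tau)\eps}{\hat q^p(z^\star)} .
\end{equation}
Hence $\max\{d,-\tau d\}\,\hat q^p(z^\star)\le(2+\tau)\eps$, which also holds trivially if $\hat q^p(z^\star)=0$.

Finally, $\hat\pi+(1+\tau)\eps\le U(\hat z)\le U(0)=1+(1+\tau)\eps$. So $\hat\pi$, like $\pi^\star$, lies in $[0,1]$, and $|d|\le1$. Therefore
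\begin{equation}\label{eq:swap}
|d|\,q^p(z^\star)\ \le\ |d|\,\hat q^p(z^\star)+\eps\ \le\
\begin{cases}
(3+\tau)\,\eps&\text{if }d\ge0,\\
(2+2/\tau)\,\eps&\text{if }d<0 .
\end{cases}
\end{equation}
This is the first assertion. The second follows from the formula for $\pi^\star$ and from $\pi\le\pi^\star$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

\begin{lemma}\label{lem:local}
Let $F_m$ and $F$ be as in the DKW inequality, let $0<\delta<1$, and suppose that $r=\sqrt{\log(4/\delta)/(2m)}\le1/27$. With probability at least $1-\delta/2$,
\[
|F_m(t)-F(t)|\le\min\Big\{\frac{3r}2,\ \frac r2+27rF(t)\Big\}\qquad\text{for all }t .
\]
\end{lemma}

\begin{proof}
By the quantile transform it suffices to treat uniform variables, so let $F(t)=t$ on $[0,1]$. Put $s=1/18$ and consider the bounds
\[
\sup_{0\le t\le1}|F_m(t)-t|\le\frac{3r}2,
\qquad
\sup_{0\le t\le s}\Big|F_m(t)-\frac tsF_m(s)\Big|\le\frac{3r}2\sqrt{F_m(s)} .
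\]
By the DKW inequality, the first fails with probability at most $2(\delta/4)^{9/4}\le\delta/4$. Given their number $N=mF_m(s)\ge1$, the observations in $[0,s]$ are i.i.d.\ uniform on that interval. The second bound is their DKW band of radius $\frac32\sqrt{\log(4/\delta)/(2N)}$, multiplied by $N/m$, and it is trivial if $N=0$. So it too fails with probability at most $\delta/4$.

Suppose both bounds hold. Then $F_m(s)\le s+3r/2\le1/9$, and for $t\le s$,
\[
|F_m(t)-t|\le\frac r2+\frac ts\,|F_m(s)-s|\le\frac r2+27rt .
\]
For $t>s$ the first bound suffices, because $3r/2\le27rt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Define $d$ and $w$ as in Appendix~\ref{app:main}. The proof that $|d|\le1$ is deterministic and allows $\tau=0$, so there is nothing to prove when $\eps>1/27$. When $\eps\le1/27$, Lemma~\ref{lem:local} applies to both samples, with $r=a$ and $r=b$, outside an event of probability at most $\delta$.

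Put $\theta=(1-27\eps)\pi^\star\in[0,1]$, so that $\theta(1+27b)\le(1-27a)\pi^\star$. By the lemma and \eqref{eq:pop}, at every threshold,
\[
\theta\hat q^p\ \le\ \theta(1+27b)q^p+\frac b2\ \le\ (1-27a)q+\frac b2\ \le\ \hat q+\frac\eps2 .
\]
At $\hat z$ this gives $w\ge2(\theta-\hat\pi)\ge-2d-54\eps$. Since also $w>0$,
\[
|d|-54\eps\ \le\ d+w\ \le\ U(\hat z)-\pi^\star\ \le\ U(z^\star)-\pi^\star\ \le\ \frac{(\frac32+1+\tau)\eps}{\hat q^p(z^\star)},
\]
where the last step uses the equality in \eqref{eq:pop} and the bands of radii $3a/2$ and $3b/2$. Thus $|d|\,\hat q^p(z^\star)\le(54+\frac72)\eps$, trivially so if $\hat q^p(z^\star)=0$. As $|d|\le1$, we conclude that $|d|\,q^p(z^\star)\le|d|\,\hat q^p(z^\star)+\frac32\eps\le59\eps$.
\end{proof}

\subsection{Details on the Risk Bound of Liu et al.}\label{app:risk}

Theorem~4.2 of \cite{liu} bounds the excess absolute-loss risk of the minimizer $\hat f$ of their Eq.~(7). The bound is $4\sqrt2\sum_j\mathfrak R_n(\mathcal H_j)$ plus nonnegative terms, where $\mathcal H_j$ is the class of scores for label $j$. It has two readings.

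As printed, the definition of $\mathfrak R_n(\mathcal H_j)$ contains no random signs, so $\mathfrak R_n(\mathcal H_j)\ge\sup_{h\in\mathcal H_j}\mathbb E h$. The bound is then immediate, because the scores are nonnegative and
\[
\mathcal R(\hat f)-\mathcal R(f^\star)\le\sum_j\mathbb E_{\bm x}\big|\hat f^j(\bm x)-f^{\star j}(\bm x)\big|\le2\sum_j\mathfrak R_n(\mathcal H_j).
\]

With the usual Rademacher signs, the bound fails because of the absolute value in their Eq.~(7), which their proof omits. Take three labels, exactly one of which is positive, chosen uniformly and independently of $\bm x$. Let the class consist of the two predictors whose scores all equal $s$, for $s\in\{1/6,1/3\}$. The true risk is $1+s$. Once every label has been observed, the empirical criterion is $2(1-s)+|3s-1|$, which selects $s=1/3$. The excess risk is therefore $1/6$ with probability tending to one, whereas the bound tends to zero. This has no bearing on Theorems~\ref{thm:main} and~\ref{thm:uniform} above.

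\end{document}
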